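\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{A Fisher-Darmois-Koopman-Pitman Theorem for Power-Law Distributions Without Regularity Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized Fisher-Darmois-Koopman-Pitman theorem of Gayen and Kumar characterizes power-law families by the existence of differentiable sufficient statistics for the Jones et al. likelihood function. We prove a theorem of this type in which the sample space, the densities and the statistics are merely measurable. The number of coordinates of a statistic, which is meaningless in this generality, is replaced by $\delta=\limsup_n 2\sum_{i\le n}I(X_i;T_n)$. The two agree for regular functions of sample means. We show that sufficient statistics with finite $\delta$ exist only for power-law families. The order of the family is at most $\delta$, under a second moment condition for the Jones et al. likelihood and unconditionally for the Basu et al. and the usual likelihoods, and this bound is attained. For a single sample size, $I(X_1;T)<\infty$ already forces a piecewise power-law form. Finally, we show that the original theorem needs a connected sample space, and we prove it for continuous statistics and possibly discontinuous densities on any path-connected space.
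\end{abstract}

\begin{IEEEkeywords}
Borsuk-Ulam theorem, Fisher-Darmois-Koopman-Pitman theorem, mutual information, power-law family, sufficient statistics.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{L}{et} $\Pi=\{p_\theta:\theta\in\Theta\}$ be a family of probability densities with respect to a $\sigma$-finite measure $\mu$ on a sample space $\bS$. Suppose that $\theta$ is estimated from a sample $x_1^n$ by maximizing a likelihood function $L_G$. A statistic $T$ is sufficient with respect to $L_G$ if
\begin{equation}\label{eq:fact}
L_G(x_1^n;\theta)=u(\theta,T(x_1^n))+v(x_1^n)
\end{equation}
for some functions $u$ and $v$. For the log-likelihood $L(x_1^n;\theta)=\sum_i\log p_\theta(x_i)$, the Fisher-Darmois-Koopman-Pitman theorem \cite{Fisher,Darmois,Koopman,Pitman} says that a regular family with a regular sufficient statistic of fewer than $n$ coordinates is exponential.

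Gayen and Kumar \cite{GK} carried this theory over to two likelihood functions of robust inference, due to Jones et al. \cite{Jones} and Basu et al. \cite{Basu}. For $\alpha>0$, $\alpha\ne1$, these are
\begin{align*}
L_J^{(\alpha)}(x_1^n;\theta)&=\frac1{\alpha-1}\log\Big[\frac1n\sum_{i=1}^np_\theta(x_i)^{\alpha-1}\Big]-\frac1\alpha\log\int p_\theta^\alpha\,d\mu,\\
L_B^{(\alpha)}(x_1^n;\theta)&=\frac1n\sum_{i=1}^n\frac{\alpha p_\theta(x_i)^{\alpha-1}-1}{\alpha-1}-\int p_\theta^\alpha\,d\mu.
\end{align*}
Their main theorem \cite[Th.~7]{GK} concerns a family with $\Theta\subset\R^k$ whose common support $\bS$ is an open subset of $\R$. It asserts that, if a differentiable $T:\bS^n\to\R^s$ with $k\le s<n$ satisfies \eqref{eq:fact} for $L_J^{(\alpha)}$ at every point, then $\Pi$ is an $\mathbb M^{(\alpha)}$-family:
\begin{equation}\label{eq:M}
p_\theta(x)=Z(\theta)\big[h(x)+w(\theta)^\top f(x)\big]^{\frac1{\alpha-1}},\qquad f:\bS\to\R^s.
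\end{equation}
The proof also differentiates the densities in $x$ and $\theta$. There is a parallel result for $L_B^{(\alpha)}$ \cite[Th.~10]{GK}. Singh, Ghosh and Hazra \cite[Th.~4.1]{SGH} later treated the likelihood function of the logarithmic norm relative entropy under the same hypotheses.

For the log-likelihood, much effort has gone into weakening such hypotheses. Barndorff-Nielsen and Pedersen \cite{BNP} allowed continuous statistics, with continuous densities if $s=1$ and continuously differentiable densities if $s>1$. For real-valued statistics, Brown \cite{Brown}, Denny \cite{Denny70} and Hipp \cite{Hipp} relaxed the conditions on the densities further. Hipp, for instance, needs only a locally Lipschitz statistic and distributions equivalent to Lebesgue measure. All these results use the topology of the sample space, and countable sample spaces have been treated separately \cite{Denny72}.

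The reason is that counting coordinates is a fragile way to measure data reduction. Any real sample can be encoded measurably in one real number, and even a continuous real function on $\R^n$ can be one-to-one off a null set \cite{Denny64}. Smoothness does not help if $\bS$ is disconnected.

\begin{example}\label{ex:step}
Let $\bS=\bigcup_{j\ge0}(j,j+1)$ and $p_\theta(x)=(1-\theta)\theta^{\lfloor x\rfloor}$ for $0<\theta<1$. The real statistic $T=\sum_i(n+1)^{\lfloor x_i\rfloor}$ is locally constant, hence smooth. It determines the number of observations in each interval, so it is sufficient for all three likelihood functions. But the functions $p_\theta^{\alpha-1}$ are linearly independent, so \eqref{eq:M} holds for no $s$. Thus \cite[Th.~7]{GK} needs a connectedness hypothesis.
\end{example}

We measure a sequence of statistics $T_n=T_n(X_1^n)$ instead by what it reveals about the individual observations, through
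\[
\delta=\limsup_{n\to\infty}\ 2\sum_{i=1}^nI(X_i;T_n),
\]
where $I$ is mutual information in nats. This number does not depend on how $T_n$ is encoded. The quantities $I(X_i;T_n)$ were used by Bu, Zou and Veeravalli \cite{BZV} to bound generalization errors. They noted that $I(X_i;T_n)=\frac s2\log\frac n{n-1}$ for the mean of a Gaussian sample in $\R^s$, so that $\delta=s$ in that case. We know of no earlier characterization of statistical families in these terms, even for the log-likelihood.

We obtain the following results.
\begin{itemize}
\item[(i)] On any measurable space, sufficient statistics for $L_J^{(\alpha)}$ with $\delta<\infty$ exist only for $\mathbb M^{(\alpha)}$-families. Nothing beyond measurability is asked of the statistics, the densities need not be continuous, and \eqref{eq:fact} need only hold almost everywhere. For $\alpha>1$ the support may depend on $\theta$. The analogous statements hold for $L_B^{(\alpha)}$ and $L$.
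\item[(ii)] The number of functions $f_j$ is at most $\delta$, and this is sharp. For $L_J^{(\alpha)}$ this bound is proved under a second moment condition.
\item[(iii)] If $I(X_1;T)<\infty$ for a single sample size, the family has power-law form on the cells of a countable partition. Finite $\chi^2$-information removes the partition.
\item[(iv)] On a path-connected space, the conclusion of \cite[Th.~7]{GK} holds for every $s<n$ with a continuous statistic and without continuity of the densities.
\end{itemize}

Section \ref{sec:notion} sets up the definitions and shows that $\delta$ counts the coordinates of regular statistics. Section \ref{sec:main} proves (i) and (ii), Section \ref{sec:single} proves (iii), and Section \ref{sec:cont} deals with (iv). Section \ref{sec:summary} concludes. The more technical proofs are collected in the Appendix.

\section{Sufficiency and dimension of measurable statistics}\label{sec:notion}
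Let $\bS$ be any measurable space, $\Theta$ any nonempty set, and $L_G$ one of $L_J^{(\alpha)}$, $L_B^{(\alpha)}$ and $L$. So that these are defined, we assume that $\int p_\theta^\alpha d\mu<\infty$ in the first two cases, and that $p_\theta>0$ if $\alpha<1$ or $L_G=L$.

Fix a probability measure $Q$ with the same null sets as $\mu$. It need not belong to $\Pi$. Let $X_1,X_2,\ldots$ be i.i.d. with law $Q$. We identify functions that agree almost everywhere, and write
\[
S_n(g)=\sum_{i=1}^ng(X_i),\qquad \E g=\E g(X_1).
\]
A statistic is a measurable map from $\bS^n$ to any measurable space.

\begin{definition}
A statistic $T$ is \emph{sufficient with respect to $L_G$} if there are a measurable real function $v$ and measurable functions $u(\theta,\cdot)$ with values in $[-\infty,\infty)$ such that, for each $\theta$, \eqref{eq:fact} holds almost everywhere.
\end{definition}

For $L_B^{(\alpha)}$ and $L$, the counterparts of \eqref{eq:M} are the $\mathbb B^{(\alpha)}$-family \cite[Def.~9]{GK} and the exponential family:
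\begin{align}
p_\theta(x)^{\alpha-1}&=h(x)+F(\theta)+w(\theta)^\top f(x),\label{eq:B}\\
\log p_\theta(x)&=h(x)+F(\theta)+w(\theta)^\top f(x).\label{eq:E}
\end{align}
Since $\Theta$ has no structure, no regularity in $\theta$ is required.

\begin{definition}
The \emph{order} of $\Pi$ with respect to $L_J^{(\alpha)}$, $L_B^{(\alpha)}$ or $L$ is the least $s$ for which \eqref{eq:M}, \eqref{eq:B} or \eqref{eq:E}, respectively, holds with measurable $h$ and $f:\bS\to\R^s$. It is infinite if there is no such $s$.
\end{definition}

We associate with $\Pi$ the linear space
\[
\V=\begin{cases}
\operatorname{span}\{p_\theta^{\alpha-1}:\theta\in\Theta\}&\text{for }L_J^{(\alpha)},\\
\operatorname{span}\{1,\ p_\theta^{\alpha-1}-p_{\theta'}^{\alpha-1}:\theta,\theta'\in\Theta\}&\text{for }L_B^{(\alpha)},\\
\operatorname{span}\{1,\ \log p_\theta-\log p_{\theta'}:\theta,\theta'\in\Theta\}&\text{for }L.
\end{cases}
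\]
We say that $T$ \emph{determines} a random variable if the latter is almost surely equal to a measurable function of $T$.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] The order of $\Pi$ is $\dim\V-1$.
\item[(b)] A sufficient statistic determines $\sgn S_n(g)$ for every $g\in\V$. If $1\in\V$, it determines $S_n(g)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
This is proved in Appendix A.1.
\end{IEEEproof}

\begin{definition}
Let $T_n$ be a statistic on $\bS^n$ for all large $n$. The \emph{$Q$-dimension} of $(T_n)$ is $\delta=\limsup_n2\sum_{i=1}^nI(X_i;T_n)$.
\end{definition}

The next lemma says that each asymptotically linear coordinate contributes at least one unit to $\delta$.

\begin{lemma}\label{lem:gauss}
Let $b:\bS\to\R^r$ have mean zero and identity covariance. Let $U_n$ be a symmetric function of $X_1^n$ such that $U_n-n^{-1/2}S_n(b)\to0$ in probability. Then
\[
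\liminf_n 2nI(X_1;U_n)\ge r.
\]
More generally, let $G_n$ be a symmetric Euclidean statistic such that $\E[c(U_n)\mid G_n]\to0$ in probability for every bounded continuous odd $c:\R^r\to\R^r$. Then $\liminf_n2nI(X_1;U_n\mid G_n)\ge r$.
\end{lemma}
\begin{IEEEproof}
This is proved in Appendix A.2.
\end{IEEEproof}

For regular functions of sample means, the $Q$-dimension is exactly the number of coordinates.

\begin{proposition}\label{prop:count}
Let $\zeta:\bS\to\R^m$ be square integrable, and suppose that $S_{n_0}(\zeta)$ has a bounded density for some $n_0$. Let $\Psi:\R^m\to\R^s$ be measurable, and continuously differentiable near $\E\zeta$ with derivative of rank $s$ at $\E\zeta$. Then $T_n=\Psi(S_n(\zeta)/n)$ satisfies
\[
\lim_{n\to\infty}2\sum_{i=1}^nI(X_i;T_n)=s.
\]
\end{proposition}
\begin{IEEEproof}
This is proved in Appendix A.3.
\end{IEEEproof}

We shall use two standard tools. By the Donsker-Varadhan formula, for probability measures $P,P'$ and bounded measurable $\varphi$,
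\begin{equation}\label{eq:DV}
D(P\|P')\ge\int\varphi\,dP-\log\int e^\varphi dP'\ge\int\varphi\,dP-\int(e^\varphi-1)\,dP'.
\end{equation}
By the Borsuk-Ulam theorem \cite[\S4]{Deimling}, if $\Omega$ is a bounded symmetric open neighbourhood of $0$ in $\R^{m+1}$, then every continuous odd map $\partial\Omega\to\R^m$ has a zero.

\section{Generalized Fisher-Darmois-Koopman-Pitman theorem for measurable statistics}\label{sec:main}
The following is the main theorem of the paper.

\begin{theorem}\label{thm:main}
Let $T_n$ be sufficient with respect to $L_G$ for all large $n$, and let the $Q$-dimension $\delta$ of $(T_n)$ be finite.
\begin{itemize}
\item[(a)] $\Pi$ is an $\mathbb M^{(\alpha)}$-family, a $\mathbb B^{(\alpha)}$-family or an exponential family, according as $L_G$ is $L_J^{(\alpha)}$, $L_B^{(\alpha)}$ or $L$. Its order $d$ satisfies $d\le e^{4\delta+2}$.
\item[(b)] If $L_G=L_J^{(\alpha)}$ and $p_\theta^{\alpha-1}\in L^2(Q)$ for every $\theta$, then $d\le\delta$.
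\item[(c)] If $1\in\V$, and in particular if $L_G$ is $L_B^{(\alpha)}$ or $L$, then $d\le\delta$.
\end{itemize}
\end{theorem}

In the robust range $\alpha>1$, the condition in (b) holds for every $Q$ if each density is bounded.

The difficulty in (a) is that the elements of $\V$ may have no moments, and that for $L_J^{(\alpha)}$ the statistic need not determine their sums. We shall show that the sign of a sum is always correlated with a suitable truncation of its terms. We then use the Borsuk-Ulam theorem to make many such truncations orthogonal. Put $\kappa(y)=\max\{-1,\min\{1,y\}\}$. The first step is an analogue, for arbitrary distributions, of the fact that Boolean threshold functions are correlated with linear functions \cite{GL}.

\begin{lemma}\label{lem:corr}
Let $g:\bS\to\R$ be measurable, and suppose that $\phi=\kappa\circ g$ satisfies $\E\phi=0$ and $n\E\phi^2=1/5$. Then
\[
\E[\phi(X_i)\sgn S_n(g)]\ge\frac1{8n}\qquad(1\le i\le n).
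\]
\end{lemma}
\begin{IEEEproof}
This is proved in Appendix B.1.
\end{IEEEproof}

Call $g\in\V$ \emph{$n$-sparse} if $nQ(g\ne0)\le1/5$. Let $P_T$ be the law of $T$, and let $\E'$ denote expectation under $Q\otimes P_T$.

\begin{lemma}\label{lem:key}
Let $T$ be a sufficient statistic on $\bS^n$. Suppose that $\V$ has a subspace $W$ of dimension $m+1\ge2$ with no nonzero $n$-sparse element. Then there is a measurable function $\Gamma(x,t)$ with $|\Gamma|\le1$ such that, for every $i$,
\begin{equation}\label{eq:Gamma}
\E\Gamma(X_i,T)\ge\frac1{8n},\qquad \E'\Gamma=0,\qquad \E'\Gamma^2\le\frac1{5nm}.
\end{equation}
Consequently $nI(X_i;T)\ge\frac18\log m-\frac15$.
\end{lemma}
\begin{IEEEproof}
Fix a norm on $W$. The function $N(g)=n\E\kappa(g)^2$ is continuous and even on $W$. For a unit vector $g$, $N(tg)$ is nondecreasing in $t>0$ and tends to $nQ(g\ne0)>1/5$. By compactness of the unit sphere, the symmetric open set $\Omega=\{g:N(g)<1/5\}$, which contains $0$, is bounded. We have $N=1/5$ on $\partial\Omega$.

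We choose $g_1,\ldots,g_m\in\partial\Omega$ successively, and write $\phi_j=\kappa\circ g_j$. At step $j$, the map
\[
g\mapsto\big(\E\kappa(g),\ \E[\kappa(g)\phi_1],\ldots,\E[\kappa(g)\phi_{j-1}]\big)
\]
is continuous and odd, and has $j\le m$ components. Let $g_j$ be a zero of it on $\partial\Omega$. The functions $\phi_j$ are then centred and orthogonal, with $\E\phi_j^2=1/(5n)$.

By Lemma \ref{lem:basic}, $\sgn S_n(g_j)=\psi_j(T)$ almost surely for some measurable $\psi_j$ with $|\psi_j|\le1$. Put
\[
\Gamma(x,t)=\frac1m\sum_{j=1}^m\phi_j(x)\psi_j(t).
\]
The first assertion in \eqref{eq:Gamma} follows from Lemma \ref{lem:corr}. The other two follow by integrating over $x$ first.

For $\lambda\ge0$ and $|y|\le1$, the exponential series gives $e^{\lambda y}-1\le\lambda y+e^\lambda y^2$. Hence \eqref{eq:DV} with $\varphi=\lambda\Gamma$ yields
\[
I(X_i;T)\ge\frac{\lambda}{8n}-\frac{e^\lambda}{5nm}.
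\]
Take $\lambda=\log m$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
(a) Let $W\subset\V$ have dimension $m+1\ge2$. On the unit sphere of $W$ we have $Q(g\ne0)\ge\E\kappa(g)^2$, and the right side has a positive minimum there. So $W$ has no nonzero $n$-sparse element once $n$ is large. Lemma \ref{lem:key} gives $\delta\ge\frac14\log m-\frac25$, and so $m\le e^{4\delta+2}$. Since $W$ was arbitrary, the claim follows from Lemma \ref{lem:basic}(a).

In the remaining parts we may assume that $d\ge1$.

(b) Let $h\in\V$ be a multiple of some $p_\theta^{\alpha-1}$ with $\E h=1$. Let $f_1,\ldots,f_d$ be an orthonormal basis of $\{g\in\V:\E g=0\}$ in $L^2(Q)$. Put
\[
U_n=\sqrt n\,S_n(f)/S_n(h)
\]
if $S_n(h)>0$, and $U_n=0$ otherwise. Applying Lemma \ref{lem:basic}(b) to $h$ and to $f_j-\lambda h$ for rational $\lambda$, we see that $T_n$ determines $U_n$. Since $U_n$ is symmetric, $\sum_iI(X_i;T_n)\ge nI(X_1;U_n)$. The law of large numbers gives $U_n-n^{-1/2}S_n(f)\to0$ in probability. Hence $\delta\ge d$ by Lemma \ref{lem:gauss}.

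(c) Let $1,f_1,\ldots,f_d$ be a basis of $\V$. Put $Y_i=f(X_i)$, $S_n=S_n(f)$ and $I_n=I(Y_1;S_n)$. Fix $0<\epsilon<1$. Since $T_n$ determines $S_n$, there is $n_0\ge1$ such that $I_n\le(\delta+\epsilon)/(2n)$ for $n>n_0$. For $n>n_0$, the chain rule and independence give
\begin{equation}\label{eq:chain}
I(Y_1^{n-n_0};S_n)=\sum_{j=1}^{n-n_0}I(Y_j;Y_j+\cdots+Y_n)=\sum_{l=n_0+1}^nI_l\le\frac{\delta+\epsilon}2\log n.
\end{equation}

Choose $r$ with $\Pr(|S_{n_0}|\le r)\ge1-\epsilon$. The law of $Y_1$ is not concentrated on an affine hyperplane of $\R^d$. For any such law, Esseen's concentration inequality \cite[\S6]{Esseen} states that
\[
\sup_z\Pr(|S_n-z|\le r)\le Cn^{-d/2},
\]
with $C$ independent of $n$. Thus the event $|S_n-(Y_1+\cdots+Y_{n-n_0})|\le r$ has probability at least $1-\epsilon$ under the joint law of $(Y_1^{n-n_0},S_n)$, and at most $Cn^{-d/2}$ under the product of the two marginals. By data processing, for large $n$,
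\[
I(Y_1^{n-n_0};S_n)\ge(1-\epsilon)\log(n^{d/2}/C)-\log2.
\]
Comparison with \eqref{eq:chain} gives $(1-\epsilon)d\le\delta+\epsilon$. Let $\epsilon\to0$.
\end{IEEEproof}

The statistics found in \cite[Ths.~8 and 11]{GK} attain the bound $d\le\delta$.

\begin{theorem}\label{thm:converse}
Let $\Pi$ have finite order $d\ge1$. Choose $\zeta$ so that its components, together with $1$ if $1\in\V$, form a basis of $\V$. Suppose that $\zeta$ is square integrable and that some $S_{n_0}(\zeta)$ has a bounded density. Then the least $Q$-dimension of a sequence of sufficient statistics is exactly $d$.
\end{theorem}
\begin{IEEEproof}
The lower bound is Theorem \ref{thm:main}. If $1\in\V$, then $S_n(\zeta)/n$ is sufficient, and has $Q$-dimension $d$ by Proposition \ref{prop:count}.

Otherwise $L_G=L_J^{(\alpha)}$. Choose a basis of $\V$ among the functions $p_\theta^{\alpha-1}$, and let $h$ be its sum. Then $h>0$ almost everywhere, since $S_{n_0}(\zeta)$ has no atom at $0$. After a linear change we may take $\zeta=(h,f)$. The statistic $S_n(f)/S_n(h)$ is sufficient, with $v=(\alpha-1)^{-1}\log S_n(h)$. It has $Q$-dimension $d$ by Proposition \ref{prop:count}.
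\end{IEEEproof}

\begin{example}
For the Student location-scale family with $\nu>2$ degrees of freedom and $\alpha=(\nu-1)/(\nu+1)$, the space $\V$ of $L_J^{(\alpha)}$ is spanned by $1,x,x^2$. Hence every sufficient sequence has $Q$-dimension at least $2$, however heavy the tails of $Q$ are. If $Q$ is normal, then $(\sum X_i,\sum X_i^2)$ has a bounded density for $n=3$, and so it attains this value.
\end{example}

\begin{remark}\label{rem:slow}
The hypothesis $\delta<\infty$ cannot be relaxed to allow any rate of growth. In Example \ref{ex:step}, let $q_j=Q((j,j+1))$, let $N_j$ count the observations in $(j,j+1)$, and let $J=\lfloor X_1\rfloor$. By Jensen's inequality,
\[
nI(X_1;T)=n\E\log\frac{N_J}{nq_J}\le\sum_jnq_j\log\Big(1+\frac1{nq_j}\Big)\le\sum_j\min\{1,\sqrt{nq_j}\}.
\]
If $q_j$ decreases fast enough, the right side grows as slowly as we please. Yet the family has infinite order with respect to $L_J^{(\alpha)}$.
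\end{remark}

\section{Sufficiency for a single sample size}\label{sec:single}
We now fix $n$ and ask only that the law of $(X_1,T)$ be absolutely continuous with respect to the product of its marginals. This holds whenever $I(X_1;T)<\infty$.

\begin{theorem}\label{thm:single}
Let $T$ be a statistic on $\bS^n$ that is sufficient with respect to $L_G$. Suppose that $(X_1,T)$ has a density $\rho$ with respect to $Q\otimes P_T$.
\begin{itemize}
\item[(a)] If $L_G=L_J^{(\alpha)}$, there are a countable measurable partition $\{A_j\}$ of $\bS$, a finite $s$, and measurable $h:\bS\to\R$ and $f:\bS\to\R^s$ such that, for all $\theta$ and $j$,
\begin{equation}\label{eq:piece}
p_\theta(x)=\big[c_j(\theta)h(x)+w(\theta)^\top f(x)\big]^{\frac1{\alpha-1}}\quad\text{for almost all }x\in A_j.
\end{equation}
For $L_B^{(\alpha)}$ and $L$, the same holds for \eqref{eq:B} and \eqref{eq:E}, with $F(\theta)$ replaced by $F_j(\theta)$ on $A_j$.
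\item[(b)] If the $\chi^2$-information $\E'\rho^2-1$ is finite, then $\Pi$ has finite order.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
(a) Let $\V_0$ be the span of the $n$-sparse elements of $\V$. Suppose that $\V_0$ has infinite codimension. Then Lemma \ref{lem:key} applies for every $m$, and gives functions $\Gamma_m$ that are bounded by $1$ and tend to $0$ in $L^2(Q\otimes P_T)$. By dominated convergence, $\E\Gamma_m(X_1,T)=\E'[\rho\Gamma_m]\to0$, contrary to \eqref{eq:Gamma}. Hence
\begin{equation}\label{eq:split}
\V=\V_0\oplus\operatorname{span}\{f_1,\ldots,f_s\}\quad\text{for some finite }s.
\end{equation}

The function $\rho$ is measurable with respect to a product of countably generated $\sigma$-fields. So almost all sections $\rho(x,\cdot)$ lie in a separable subspace of $L^1(P_T)$. Cover this subspace by countably many balls of radius $1/12$. We obtain, up to a null set, a partition of $\bS$ into sets $A_j$ of positive measure such that
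\begin{equation}\label{eq:tv}
\int|\rho(x,t)-\rho(x',t)|\,dP_T(t)\le\frac16\qquad(x,x'\in A_j).
\end{equation}

Let $g\in\V$ satisfy $nQ(g\ne0)\le2/5$. By Lemma \ref{lem:basic}, $\{S_n(g)>0\}=\{T\in E\}$ almost surely for some measurable $E$. Thus, for almost all $x$,
\[
\int_E\rho(x,t)\,dP_T(t)=\Pr\Big(g(x)+\sum_{i=2}^ng(X_i)>0\Big).
\]
The sum on the right vanishes with probability at least $3/5$. Hence the right side is at least $3/5$ if $g(x)>0$, and at most $2/5$ otherwise. By \eqref{eq:tv} and the same argument for $-g$, the sign of $g$ is almost everywhere constant on each $A_j$.

This applies to $g-\lambda g'$ whenever $g,g'$ are $n$-sparse and $\lambda$ is rational. Therefore, if $g'$ is not almost everywhere zero on $A_j$, then $g/g'$ is almost everywhere defined and constant there. Define $\omega$ on $A_j$ to be such a $g'$ if one exists, and to be $1$ otherwise. Every element of $\V_0$ is then a constant multiple of $\omega$ on each $A_j$. Together with \eqref{eq:split}, this proves \eqref{eq:piece} with $h=\omega$.

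If $1\in\V$, the same argument applies to the events $\{S_n(g)>\lambda\}$. It shows that each $n$-sparse $g$ is almost everywhere constant on each $A_j$. This proves the assertions for $L_B^{(\alpha)}$ and $L$, with $h=p_{\theta_0}^{\alpha-1}$ and $h=\log p_{\theta_0}$ for a fixed $\theta_0$.

(b) Suppose that $\V_0$ is infinite-dimensional. Vanishing on $A_j$ is at most one linear condition on $\V_0$. So for each $m$ there is a nonzero $g_m\in\V_0$ that vanishes on the first $m$ cells. Then $B_m=\{g_m\ne0\}$ has probability $q_m>0$, and $q_m\to0$. Write $\{S_n(g_m)\ne0\}=\{T\in E_m\}$ almost surely. We have
\[
P_T(E_m)\le nq_m,\qquad \Pr(X_1\in B_m,\ T\in E_m)\ge q_m(1-q_m)^{n-1}.
\]
The Cauchy-Schwarz inequality now gives
\[
\E'\big[\rho^2\,\mathbf 1_{B_m\times E_m}\big]\ge(1-q_m)^{2n-2}/n.
\]
The right side tends to $1/n$. The left side tends to $0$ because $\rho^2$ is integrable. So $\V_0$, and hence $\V$, is finite-dimensional.
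\end{IEEEproof}

By Remark \ref{rem:slow}, the partition in (a) cannot be omitted. For Euclidean samples, we get a result for vector-valued statistics with the regularity that Hipp \cite{Hipp} considered for real-valued ones.

\begin{corollary}
Let $\bS\subset\R^q$ be open and let $\mu$ be Lebesgue measure. Let $T:\bS^n\to\R^r$ be locally Lipschitz and sufficient, and suppose that its Jacobian matrix with respect to $(x_2,\ldots,x_n)$ has rank $r$ almost everywhere. Then the conclusion of Theorem \ref{thm:single}(a) holds.
\end{corollary}
\begin{IEEEproof}
By the coarea formula, for almost every $x_1$ the preimage of a null set under $T(x_1,\cdot)$ is null. So $(X_1,T)$ has a density with respect to the product of $Q$ and Lebesgue measure, and hence with respect to $Q\otimes P_T$.
\end{IEEEproof}

\begin{example}
Take either the normal location family, or, for $\alpha>1$, the location family $p_\theta(x)\propto[1-(x-\theta)^2]_+^{1/(\alpha-1)}$. On every set $A$ of positive Lebesgue measure, the functions $p_\theta^{\alpha-1}$ span an infinite-dimensional space. In the first case this is because a nonzero real exponential sum has finitely many zeros. In the second, functions whose supports end at distinct density points of $A$ are linearly independent on $A$. Hence every statistic that is sufficient for $L_J^{(\alpha)}$ or $L_B^{(\alpha)}$ has $I(X_1;T)=\infty$, whatever the sample size.
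\end{example}

\section{Continuous sufficient statistics for Jones et al. likelihood function}\label{sec:cont}
The hypotheses of the last two sections are of a different kind from those of \cite[Th.~7]{GK}. Here we return to the formulation of that theorem, with a pointwise factorization and a count of coordinates.

\begin{theorem}\label{thm:cont}
Let $\bS$ be a path-connected topological space. Suppose that each $p_\theta^{\alpha-1}$ is locally bounded, and that each point has a neighbourhood on which some $p_\theta^{\alpha-1}$ is bounded away from zero. Let $s<n$, and let $T:\bS^n\to\R^s$ be continuous and satisfy \eqref{eq:fact} for $L_J^{(\alpha)}$ at every point, with $v$ finite. Then \eqref{eq:M} holds for all $x\in\bS$ with some $f:\bS\to\R^s$.
\end{theorem}
\begin{IEEEproof}
This is proved in Appendix C.1.
\end{IEEEproof}

\begin{remark}
\begin{itemize}
\item[(i)] Positive continuous densities satisfy the hypotheses. So Theorem \ref{thm:cont} contains \cite[Th.~7]{GK} for intervals, under the smoothness used in its proof. Example \ref{ex:step} shows that connectedness cannot be dropped, and the identity statistic shows that $s<n$ cannot be dropped.
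\item[(ii)] The Borsuk-Ulam theorem has been used to bound the dimension of continuous representations of symmetric functions in \cite{Wagstaff,SNS}. Our proof also uses staggered grids, an idea from the superposition theorem of Kolmogorov and Ostrand \cite{Ostrand}. The particular difficulty here is that $T$ determines the sums only up to an unknown common factor.
\end{itemize}
\end{remark}

\section{Summary and concluding remarks}\label{sec:summary}
Power-law families can be characterized by sufficiency without any topology. If sufficient statistics reveal only $O(1/n)$ nats about each observation, then the family has power-law form, or exponential form in the case of the log-likelihood. Under the conditions of Theorem \ref{thm:converse}, the least possible amount is asymptotically $d/(2n)$, where $d$ is the order. For one sample size, finite information gives the same structure up to a countable partition. For continuous statistics on path-connected spaces, the classical form of the theorem holds without continuity of the densities.

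One case remains open. If $L_G=L_J^{(\alpha)}$, $1\notin\V$ and $\V\not\subset L^2(Q)$, we have proved that the order is finite, but only with the bound $e^{4\delta+2}$. We do not know whether $d\le\delta$ holds there too.

\appendix
\section*{A. Proofs for Section \ref{sec:notion}}

\begin{IEEEproof}[A.1. Proof of Lemma \ref{lem:basic}]
(a) Each of \eqref{eq:M}, \eqref{eq:B} and \eqref{eq:E} implies $\dim\V\le s+1$. Conversely, let $\dim\V=d+1<\infty$. For $L_B^{(\alpha)}$ and $L$, take a basis $1,f_1,\ldots,f_d$ of $\V$, and let $h$ be $p_{\theta_0}^{\alpha-1}$ or $\log p_{\theta_0}$ for a fixed $\theta_0$.

For $L_J^{(\alpha)}$, let $g_0,\ldots,g_d$ be a basis of $\V$. The linear functional $\ell(g)=\E[g/(1+\sum_j|g_j|)]$ is finite on $\V$ and positive at each $p_\theta^{\alpha-1}$. Choose $h\in\V$ with $\ell(h)=1$, and a basis $f_1,\ldots,f_d$ of $\ker\ell$. Then \eqref{eq:M} holds with $Z(\theta)^{\alpha-1}=\ell(p_\theta^{\alpha-1})$.

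(b) For $L_J^{(\alpha)}$, exponentiating \eqref{eq:fact} shows that $S_n(p_\theta^{\alpha-1})$ is almost surely a function of $T$ times the positive factor $e^{(\alpha-1)v}$. By linearity the same is true of $S_n(g)$ for each $g\in\V$, so $T$ determines its sign. If $1\in\V$, apply this to $g-\lambda$ for rational $\lambda$. For $L_B^{(\alpha)}$ and $L$, subtract \eqref{eq:fact} at $\theta'$ from \eqref{eq:fact} at $\theta$, and use linearity.
\end{IEEEproof}

\begin{IEEEproof}[A.2. Proof of Lemma \ref{lem:gauss}]
By the central limit theorem, constant $G_n$ satisfy the hypothesis of the second assertion. So it is enough to prove that assertion.

Let $P$ be the law of $(X_1,U_n,G_n)$. Let $P'$ have the same $(X_1,G_n)$- and $(U_n,G_n)$-marginals, with $X_1$ and $U_n$ conditionally independent given $G_n$. Then $I(X_1;U_n\mid G_n)=D(P\|P')$. Let $\beta:\bS\to\R^r$ be bounded and centred, let $c$ be bounded, continuous and odd, and put
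\[
C_n=c(U_n)-\E[c(U_n)\mid G_n],\qquad \varphi=n^{-1/2}\beta(X_1)^\top C_n.
\]
The pair $(n^{-1/2}S_n(\beta),U_n)$ converges in law to a centred Gaussian pair $(N_\beta,N_b)$ with the covariance of $(\beta,b)$. By symmetry and uniform integrability,
\[
n\int\varphi\,dP=\E\big[n^{-1/2}S_n(\beta)^\top C_n\big]\to\E[N_\beta^\top c(N_b)].
\]

Conditional independence gives $\int\varphi\,dP'=0$ and $n\int\varphi^2dP'=\E[C_n^\top M_nC_n]$, where
\[
M_n=\E[\beta(X_1)\beta(X_1)^\top\mid G_n]=\E[S_n(\beta\beta^\top)/n\mid G_n].
\]
By the law of large numbers, $M_n\to M=\E\beta\beta^\top$ in $L^1$. Since $\varphi=O(n^{-1/2})$ uniformly, \eqref{eq:DV} gives
\[
\liminf_n nI(X_1;U_n\mid G_n)\ge\E[N_\beta^\top c(N_b)]-\tfrac12\E[c(N_b)^\top Mc(N_b)].
\]
Let $\beta\to b$ in $L^2(Q)$. Then let $c$ be coordinatewise truncation at a level tending to infinity. The right side tends to $r-r/2=r/2$.
\end{IEEEproof}

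\begin{IEEEproof}[A.3. Proof of Proposition \ref{prop:count}]
After invertible affine changes of $\zeta$ and $\Psi$, we may assume that $\zeta$ is centred with identity covariance, that $\Psi(0)=0$, and that the derivative of $\Psi$ at $0$ is the projection $z=(z',z'')\mapsto z'$ onto the first $s$ coordinates. Let $Z_n=n^{-1/2}S_n(\zeta)$. Then $\sqrt nT_n-Z_n'\to0$ in probability, so Lemma \ref{lem:gauss} gives
\begin{equation}\label{eq:low1}
\liminf_n2nI(X_1;T_n)\ge s.
\end{equation}

Since some partial sum has a bounded density, the density of $Z_n$ converges to the standard normal density \cite[Th.~19.1]{BR}. Hence $Z_n$ converges in total variation. The maps $z\mapsto(\sqrt n\Psi(z/\sqrt n),z'')$ converge to the identity in $C^1$ on every ball. By the change of variables formula, $(\sqrt nT_n,Z_n'')$ therefore also converges in total variation to the standard normal law. For bounded odd $c$, it follows that
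\[
\E\big|\E[c(Z_n'')\mid T_n]\big|=\sup_{|a|\le1}\E[a(T_n)^\top c(Z_n'')]\to0,
\]
where the supremum is over measurable functions $a$. By Lemma \ref{lem:gauss} (or trivially, if $m=s$),
\begin{equation}\label{eq:low2}
\liminf_n2nI(X_1;Z_n''\mid T_n)\ge m-s.
\end{equation}
The informations in \eqref{eq:low1} and \eqref{eq:low2} add up to at most $I_n=I(X_1;S_n(\zeta))$. It thus suffices to show that $\limsup_n2nI_n\le m$.

The differential entropy $H_n$ of $S_n(\zeta)$ is finite for $n\ge n_0$. As is well known, $I_n=H_n-H_{n-1}$ for $n>n_0$, and $I_n$ is nonincreasing by data processing. The sequence $e^{2H_n/m}$ is superadditive by the entropy power inequality, and is at most $2\pi en$ by the Gaussian entropy bound \cite{CT}. By Fekete's lemma, $H_n-\frac m2\log n$ has a finite limit. For $0<\lambda<1$ and $l=\lfloor\lambda n\rfloor$ we get
\[
(n-l)I_n\le H_n-H_l\to-\tfrac m2\log\lambda.
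\]
So $\limsup_n2nI_n\le-m\log\lambda/(1-\lambda)$. Let $\lambda\to1$.
\end{IEEEproof}

\section*{B. Proof for Section \ref{sec:main}}

\begin{IEEEproof}[B.1. Proof of Lemma \ref{lem:corr}]
Put $Y_i=g(X_i)$, $S=S_n(g)$, $R=S_n(\phi)$ and $R_i=R-\phi(X_i)$. We have $\E R^2=1/5$. Since $|\phi|\le1$,
\[
\E R^4\le n\E\phi^4+3(n\E\phi^2)^2\le\frac15+\frac3{25}=\frac8{25}.
\]
H\"older's inequality gives $\E|R|\ge(\E R^2)^{3/2}/(\E R^4)^{1/2}\ge1/\sqrt{40}$.

If $R>0$ and no $Y_i$ is less than $-1$, then $S\ge R>0$. Likewise, if $R<0$ and no $Y_i$ exceeds $1$, then $S<0$. Therefore
\begin{equation}\label{eq:point}
R\sgn S\ge|R|-2\sum_{i=1}^n\big(R^+\mathbf 1\{Y_i<-1\}+R^-\mathbf 1\{Y_i>1\}\big).
\end{equation}
On $\{Y_i<-1\}$ we have $R^+=(R_i-1)^+\le R_i^2/4$. Similarly $R^-\le R_i^2/4$ on $\{Y_i>1\}$. Now $R_i$ is independent of $Y_i$, $\E R_i^2\le1/5$, and $n\Pr(|Y_i|>1)\le n\E\phi^2=1/5$. So the subtracted term in \eqref{eq:point} has expectation at most $2\cdot\frac15\cdot\frac14\cdot\frac15=\frac1{50}$. Hence
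\[
\E[R\sgn S]\ge\frac1{\sqrt{40}}-\frac1{50}>\frac18.
\]
By symmetry, the left side equals $n\E[\phi(X_i)\sgn S]$.
\end{IEEEproof}

\section*{C. Proof for Section \ref{sec:cont}}

\begin{IEEEproof}[C.1. Proof of Theorem \ref{thm:cont}]
In this proof $\V$ is the span of the functions $p_\theta^{\alpha-1}$ themselves, with no identification modulo null sets. By the argument in A.1, it suffices to show that $\dim\V\le s+1$. By \eqref{eq:fact}, whenever $T(x_1^n)=T(y_1^n)$ there is $\lambda>0$ such that
\begin{equation}\label{eq:prop}
\sum_ig(x_i)=\lambda\sum_ig(y_i)\qquad\text{for all }g\in\V.
\end{equation}

\emph{Step 1: Reduction to an interval.} Suppose that $W\subset\V$ has dimension $s+2$. There are $s+2$ points at which no nonzero element of $W$ vanishes simultaneously. Composing with a path through them, we may assume that $\bS=[0,1]$. By compactness, all elements of $\V$ are then bounded, and some finite sum $h$ of the functions $p_\theta^{\alpha-1}$ has $\inf h>0$. Taking $g=h$ in \eqref{eq:prop} shows that $1/C\le\lambda\le C$, where $C=\sup h/\inf h$.

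Give $W$ a Euclidean norm with $\sup|g|\le\|g\|$, and let $\Sigma$ be its unit sphere. Write $\osc g=\sup g-\inf g$. Fix $\eta>0$. We shall find $g\in\Sigma$ with $\sup|g|\le C'\eta$, where $C'$ depends only on $C$ and $n$. This is a contradiction for small $\eta$, since $\sup|g|$ has a positive minimum on $\Sigma$.

\emph{Step 2: Staggered grids.} For $i=1,\ldots,n$, choose a finite family $\mathcal H_i$ of affine hyperplanes of $W$ whose open cells meet $\Sigma$ in sets of diameter less than $\eta/3$. We do so by perturbing a fine cubical grid generically. Then the hyperplanes $\pm H$, with $H\in\bigcup_i\mathcal H_i$, are distinct and avoid $0$. Moreover, any $s+1$ of them meet in at most a line, and no point of $\Sigma$ lies on $s+2$ of them.

For $\tau\ge0$ and $g\in\Sigma$, let $k_\tau(g)$ be the number of indices $i$ such that $g$ is at distance at most $\tau$ from a member of $\mathcal H_i$. Then $k_0(g)+k_0(-g)\le s+1\le n$, and the value $n$ is taken at only finitely many points of $\Sigma$. Put
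\[
\Lambda_\tau(g)=n\sup g-k_\tau(g)\osc g.
\]
The function $k_\tau$ is upper semicontinuous, so $\Lambda_\tau$ is lower semicontinuous. Also
\begin{equation}\label{eq:Lambda}
\Lambda_\tau(g)+\Lambda_\tau(-g)=\big(n-k_\tau(g)-k_\tau(-g)\big)\osc g.
\end{equation}

\emph{Step 3: An auxiliary odd function.} By \eqref{eq:Lambda}, the open set $\{\Lambda_0>-\eta\}$ contains a point of every antipodal pair of $\Sigma$. From each of the finitely many pairs that lie wholly in this set and have $k_0(g)+k_0(-g)=n$, delete one point. The remaining set $A$ is open and still meets every antipodal pair.

Let $\xi\ge0$ be continuous on $\Sigma$ and positive exactly on $A$, and put $\sigma(g)=\xi(g)-\xi(-g)$. If $\sigma(g)=0$, then both $g$ and $-g$ lie in $A$. Hence the conditions
\begin{equation}\label{eq:good}
\Lambda_\tau(g)>-\eta,\qquad\Lambda_\tau(-g)>-\eta,\qquad k_\tau(g)+k_\tau(-g)<n
\end{equation}
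hold on the compact set $\{\sigma=0\}$ for $\tau=0$. They define open sets that increase as $\tau$ decreases, and for each $g$ we have $k_\tau(\pm g)=k_0(\pm g)$ when $\tau$ is small. We can therefore fix $\tau>0$ such that \eqref{eq:good} holds throughout $\{\sigma=0\}$.

\emph{Step 4: A continuous choice of samples.} The points of $\Sigma$ at distance at least $\tau$ from all members of $\mathcal H_i$ form finitely many disjoint closed pieces, at most one in each cell. In each piece pick an element $g_0$, and a point $z\in[0,1]$ with $g_0(z)>\sup g_0-\eta/3$. Then $g(z)\ge\sup g-\eta$ for every $g$ in the piece. Set $x_i(g)=z$ on the piece, and extend $x_i$ to a continuous map $\Sigma\to[0,1]$ by Tietze's theorem. At most $k_\tau(g)$ indices fail to satisfy $g(x_i(g))\ge\sup g-\eta$, so
\begin{equation}\label{eq:a}
a(g)\coloneqq\sum_{i=1}^ng(x_i(g))\ge\Lambda_\tau(g)-n\eta\qquad(g\in\Sigma).
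\end{equation}

\emph{Step 5: Conclusion.} The map
\[
g\mapsto\big(T(x_1^n(g))-T(x_1^n(-g)),\ \sigma(g)\big)\in\R^{s+1}
\]
is continuous and odd on $\Sigma$. By the Borsuk-Ulam theorem it has a zero $g$. There \eqref{eq:prop} gives $a(g)=-\lambda a(-g)$. By \eqref{eq:good} and \eqref{eq:a}, both $a(g)$ and $a(-g)$ are at least $-(n+1)\eta$. Hence $|a(\pm g)|\le C(n+1)\eta$. By \eqref{eq:Lambda}, \eqref{eq:good} and \eqref{eq:a},
\[
\osc g\le a(g)+a(-g)+2n\eta\le\big(2C(n+1)+2n\big)\eta.
\]
Finally, $a(g)/n$ lies between $\inf g$ and $\sup g$. So $\sup|g|\le|a(g)|/n+\osc g\le C'\eta$, as required.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{BNP} O. Barndorff-Nielsen and K. Pedersen, ``Sufficient data reduction and exponential families,'' \emph{Math. Scand.}, vol.~22, pp.~197--202, 1968.
\bibitem{Basu} A. Basu, I. R. Harris, N. L. Hjort, and M. C. Jones, ``Robust and efficient estimation by minimising a density power divergence,'' \emph{Biometrika}, vol.~85, pp.~549--559, 1998.
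\bibitem{BR} R. N. Bhattacharya and R. Ranga Rao, \emph{Normal Approximation and Asymptotic Expansions}. Wiley, 1976.
\bibitem{Brown} L. Brown, ``Sufficient statistics in the case of independent random variables,'' \emph{Ann. Math. Statist.}, vol.~35, pp.~1456--1474, 1964.
\bibitem{BZV} Y. Bu, S. Zou, and V. V. Veeravalli, ``Tightening mutual information based bounds on generalization error,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~1, pp.~121--130, 2020.
\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{Darmois} G. Darmois, ``Sur les lois de probabilit\'e \`a estimation exhaustive,'' \emph{C. R. Acad. Sci. Paris}, vol.~200, pp.~1265--1266, 1935.
\bibitem{Deimling} K. Deimling, \emph{Nonlinear Functional Analysis}. Springer, 1985.
\bibitem{Denny64} J. L. Denny, ``A continuous real-valued function on $E^n$ almost everywhere 1-1,'' \emph{Fund. Math.}, vol.~55, pp.~95--99, 1964.
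\bibitem{Denny70} J. L. Denny, ``Cauchy's equation and sufficient statistics on arcwise connected spaces,'' \emph{Ann. Math. Statist.}, vol.~41, pp.~401--411, 1970.
\bibitem{Denny72} J. L. Denny, ``Sufficient statistics and discrete exponential families,'' \emph{Ann. Math. Statist.}, vol.~43, pp.~1320--1322, 1972.
\bibitem{Esseen} C. G. Esseen, ``On the concentration function of a sum of independent random variables,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~9, pp.~290--308, 1968.
\bibitem{Fisher} R. A. Fisher, ``Two new properties of mathematical likelihood,'' \emph{Proc. Roy. Soc. London A}, vol.~144, pp.~285--307, 1934.
\bibitem{GK} A. Gayen and M. A. Kumar, ``Generalized Fisher-Darmois-Koopman-Pitman theorem and Rao-Blackwell type estimators for power-law distributions,'' arXiv:2205.00530, 2022.
\bibitem{GL} C. Gotsman and N. Linial, ``Spectral properties of threshold functions,'' \emph{Combinatorica}, vol.~14, pp.~35--50, 1994.
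\bibitem{Hipp} C. Hipp, ``Sufficient statistics and exponential families,'' \emph{Ann. Statist.}, vol.~2, pp.~1283--1292, 1974.
\bibitem{Jones} M. C. Jones, N. L. Hjort, I. R. Harris, and A. Basu, ``A comparison of related density-based minimum divergence estimators,'' \emph{Biometrika}, vol.~88, pp.~865--873, 2001.
\bibitem{Koopman} B. O. Koopman, ``On distributions admitting a sufficient statistic,'' \emph{Trans. Amer. Math. Soc.}, vol.~39, pp.~399--409, 1936.
\bibitem{Ostrand} P. A. Ostrand, ``Dimension of metric spaces and Hilbert's problem 13,'' \emph{Bull. Amer. Math. Soc.}, vol.~71, pp.~619--622, 1965.
\bibitem{Pitman} E. J. G. Pitman, ``Sufficient statistics and intrinsic accuracy,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~32, pp.~567--579, 1936.
\bibitem{SGH} H. Singh, A. Ghosh, and N. K. Hazra, ``On generalized likelihood estimation based on the logarithmic norm relative entropy,'' arXiv:2510.13179, 2025.
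\bibitem{SNS} A. Syed, A. Nambiar, and J. W. Siegel, ``Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling,'' arXiv:2605.08377, 2026.
\bibitem{Wagstaff} E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne, and I. Posner, ``Universal approximation of functions on sets,'' \emph{J. Mach. Learn. Res.}, vol.~23, 2022.
\end{thebibliography}

\end{document}
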